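# A SIMPLE PROOF OF THE REVENUE BOUND FOR ESTIMATED RESERVE PRICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Coey, Larsen, Sweeney, and Waisman (2018) bound the profit a seller loses by adopting the reserve price that would have performed best in $J$ past second-price auctions. This note gives a short, self-contained proof of their bound. The proof cuts the range of reserves into short intervals and, in each one, tests only the poorly performing reserve nearest the seller's own value. One application of Markov's inequality and a union bound then suffice, and no uniform convergence result is needed. The argument allows correlated bids, atoms, and any rule for breaking ties. The resulting bound is less than half the original.

## 1. Introduction

A seller who records the two highest bids in past second-price auctions can work out what any reserve price would have earned, and then adopt the best one. The practical question is how long the record must be for this to work. Coey et al. (2018) answer it in their Theorem 4, the main finite-sample result of their paper. Let $p(r)$ be expected profit under reserve $r$, let $r^*$ be an optimal reserve, and let $\hat r_J$ be the reserve estimated from $J$ auctions with bids in $[0,\overline\omega]$. Their theorem states that, with probability at least $1-\delta$,

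$$
p(r^*)-p(\hat r_J)\leqslant\overline\omega\left(\frac{8\sqrt{\log 2}}{J}+4\sqrt{\frac{2+2\log J}{J}}+6\sqrt{\frac{\log(4/\delta)}{2J}}\right).\tag{1}
$$

Their proof controls estimated profit uniformly over all reserves. It uses the Rademacher generalization bound (which rests on symmetrization and McDiarmid's inequality), a decomposition of profit into two parts, the contraction lemma, and Massart's lemma.

This note proves (1) without those tools. Call a reserve *bad* if its expected profit falls well short of the optimum. Moving a reserve slightly toward the seller's value costs little in every auction. So if any bad reserve in a short interval is best on the sample, the bad reserve in that interval nearest the seller's value is almost best. That reserve does not depend on the sample, and a fixed bad reserve is unlikely to do so well.

The closest earlier work is Mohri and Medina (2016), whose Rademacher analysis underlies the original proof. The literature offers three other routes to guarantees of this kind. The first writes profit in terms of the distribution functions of the top two bids (Cesa-Bianchi et al. 2015) and estimates both functions uniformly, as Jin et al. (2019) do for a modified estimator. Citing the inequality of Dvoretzky et al. (1956) makes this route short and even removes the factor $\log J$, but the uniform convergence argument then sits inside the citation. The second, which Jin et al. (2019) describe as folklore, restricts the seller to a finite grid and so analyzes a different estimator. The third takes the observed bids as the candidate reserves (Huang et al. 2018; Syrgkanis 2017). Syrgkanis uses symmetrization and obtains a bound proportional to $1/\delta$. A sample compression argument (Littlestone and Warmuth 1986) can restore the logarithmic dependence on $\delta$, but it involves random candidates and a convention that breaks ties in their favor. The proof here treats every maximizer using one tail bound for a fixed pair of reserves.

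The ingredients are familiar. That rounding a price down costs little is standard in online pricing (Kleinberg and Leighton 2003). This one-sided Lipschitz property is used for second-price auctions by Cesa-Bianchi et al. (2017) and studied in general by Dütting et al. (2023). The tail bound follows the method of Chernoff (1952). Testing an extreme bad candidate resembles the classical argument for learning thresholds and rectangles (Blumer et al. 1989). The contribution, which I have not seen elsewhere, is to combine these ideas by choosing the grid points from among the bad reserves.

## 2. Optimal and Estimated Reserve Prices

The notation follows Coey et al. (2018). The two highest bids in auction $j\in\{1,\dots,J\}$ satisfy $0\leqslant V_j^{(2)}\leqslant V_j^{(1)}\leqslant\overline\omega$, where $0<\overline\omega<\infty$. The pairs $(V_j^{(1)},V_j^{(2)})$ are independent and identically distributed across auctions, and their distribution is otherwise unrestricted. The seller values the good at $v_0\in[0,\overline\omega]$. Under a reserve $r\in[0,\overline\omega]$, her profit in auction $j$ is

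$$
\pi_j(r)=\begin{cases}\max\{r,V_j^{(2)}\}&\text{if } r\leqslant V_j^{(1)}\quad\text{(the good sells)},\\[2pt] v_0&\text{if } r>V_j^{(1)}.\end{cases}\tag{2}
$$

Expected and estimated profit are

$$
p(r)=\mathbb E[\pi_j(r)],\qquad \hat p(r)=\frac1J\sum_{j=1}^J\pi_j(r).
$$

Let $r^*$ be a fixed maximizer of $p$, and let $\hat r_J$ be any random variable that maximizes $\hat p$.

Apart from $0\leqslant\pi_j\leqslant\overline\omega$, the proof uses only the following fact about auctions. Throughout, "between" includes the endpoints.

**Observation 1.** *If $b$ lies between $v_0$ and $r$, then $\pi_j(b)\geqslant\pi_j(r)-|r-b|$.*

**Remarks.** Coey et al. (2018) write their proof for $v_0=0$, while the proof here covers all $v_0\leqslant\overline\omega$. The case $v_0>\overline\omega$ is degenerate because the seller never wishes to sell. Every $\pi_j$ is then nondecreasing, so the reserve $\overline\omega$ maximizes both $p$ and $\hat p$ and loses nothing.[^1]

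[^1]: In that case (1) cannot hold for every tie-breaking rule. Take one bidder with value uniform on $[0,1]$, and let $M$ be the largest observed bid. The reserve $(1+M)/2$ maximizes $\hat p$ and loses at least $(v_0-1)(1-M)/2$, which is unbounded in $v_0$.

## 3. Revenue Performance of Estimated Reserves

This section states the bound and relates it to the original. The proofs appear in full in the Appendix.

### 3.1. Bound on Lost Profit.

**Theorem 1.** *For every $J\geqslant1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
p(r^*)-p(\hat r_J)\leqslant2\overline\omega\sqrt{\frac{\log(4J/\delta)}{J}}.\tag{3}
$$

*The right-hand side of (3) is less than half that of (1). In particular, (1) holds with probability at least $1-\delta$.*

To see why the proof chooses its test points as it does, take $v_0=0$ and consider rounding $\hat r_J$ down to an evenly spaced grid. By Observation 1 the rounded reserve does almost as well on the sample, so it is probably good. This says nothing about $\hat r_J$ itself, because $p$ can drop abruptly just above a grid point. Rounding down instead to the lowest *bad* reserve in the interval preserves both of the properties that matter: the rounded reserve still does well on the sample, and it is still bad. The seller need not know which reserves are bad, since they enter only the analysis.

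### 3.2. Relation to the Original Bound.

With $J=10{,}000$ and $\delta=0.05$, the bound (1) is about $0.270\,\overline\omega$ and the bound (3) is about $0.074\,\overline\omega$.

Theorem 1 also closes a gap in the June 2018 version of the original argument. The proof of Lemma 3 there bounds

$$
\frac1J\,\mathbb E\Big[\sup_{r\in\{0,\overline\omega\}}\sum_{j=1}^J\sigma_jr\Big]
$$

by $2\overline\omega\sqrt{\log2}/J$, where the $\sigma_j$ are independent uniform signs. This quantity equals $\overline\omega\,\mathbb E|\sum_j\sigma_j|/(2J)$, which is of order $J^{-1/2}$, so that step fails for large $J$. Theorem 1 shows that (1) is nevertheless true with its stated constants.

## 4. Conclusion

The revenue guarantee of Coey et al. (2018) can be proved without estimating the whole profit curve. It is enough to rule out one bad reserve in each short interval, because profit cannot fall quickly as the reserve moves toward the seller's value. The same proof applies to any one-parameter family of mechanisms whose profits lie in $[0,\overline\omega]$ and satisfy Observation 1 on the same parameter range.

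## APPENDIX A. PROOFS

### A.1. Proof of Observation 1.

*Proof.* If the good sells under both reserves or under neither, (2) gives $|\pi_j(r)-\pi_j(b)|\leqslant|r-b|$. If it sells only under $b$, then $v_0\leqslant b<r$, so $\pi_j(b)\geqslant b\geqslant v_0=\pi_j(r)$. If it sells only under $r$, then $r<b\leqslant v_0$, so $\pi_j(r)\leqslant V_j^{(1)}<b\leqslant v_0=\pi_j(b)$. □

### A.2. Proof of Theorem 1.

*Proof.* Rescale so that $\overline\omega=1$, and set $\varepsilon=2\sqrt{\log(4J/\delta)/J}$. Profits lie in $[0,1]$, so in proving (3) we may assume $\varepsilon<1$. Call a reserve $b$ *bad* if $p(b)<p(r^*)-\varepsilon$.

Fix a bad $b$. The variables $X_j=\pi_j(b)-\pi_j(r^*)$ are independent, lie in $[-1,1]$, and have mean below $-\varepsilon$. Markov's inequality and the bound $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$ give

$$
\Pr\Big(\sum_{j}X_j\geqslant-1\Big)\leqslant e^{\varepsilon/2}\Big(\mathbb E\,e^{\varepsilon X_1/2}\Big)^J\leqslant2\Big(1-\frac{\varepsilon^2}{2}+\frac{\varepsilon^2}{4}\Big)^J\leqslant2e^{-J\varepsilon^2/4}=\frac{\delta}{2J}.\tag{4}
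$$

Now cut $[0,1]$ at $v_0$ and at the multiples of $1/J$. This gives at most $J+1\leqslant2J$ intervals, each on one side of $v_0$. Fix one such interval $I$. For a bad $b\in I$, let $A_b$ be the event that $\hat r_J\in I$ and $b$ lies between $v_0$ and $\hat r_J$. On $A_b$ we have $|\hat r_J-b|\leqslant1/J$, so Observation 1 and the definition of $\hat r_J$ give

$$
\sum_j\pi_j(b)\geqslant\sum_j\pi_j(\hat r_J)-1\geqslant\sum_j\pi_j(r^*)-1.
$$

Hence $\Pr(A_b)\leqslant\delta/(2J)$ by (4).

The events $A_b$ grow as $b$ approaches $v_0$. Their union over bad $b\in I$ is therefore the single event for the bad $b$ nearest $v_0$ or, if no nearest one exists, an increasing limit of a sequence of these events. In either case it has probability at most $\delta/(2J)$. This union occurs whenever $\hat r_J$ is a bad point of $I$, as one sees by taking $b=\hat r_J$. Summing over the intervals that contain bad points gives $\Pr(\hat r_J\text{ is bad})\leqslant\delta$, which proves (3).

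Finally, twice the right-hand side of (3) is

$$
4\sqrt{\frac{\log J+\log(4/\delta)}{J}}\leqslant4\sqrt{\frac{\log J}{J}}+4\sqrt2\,\sqrt{\frac{\log(4/\delta)}{2J}},
$$

which is less than the right-hand side of (1) because $4\sqrt2<6$. □
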